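\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,cite}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\tc}{\theta^\circ}
\newcommand{\asc}{\xrightarrow{\textup{a.s.}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Social Learning Rate\\ Under Communication Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits social learning over networks whose agents exchange beliefs about a single, randomly drawn hypothesis at each step. Kayaalp, Bordignon, and Sayed showed that a wrong hypothesis drawn with positive probability is rejected at the same exponential rate as under full communication. We give a short, self-contained proof of this theorem under the original assumptions. One telescoping identity keeps the beliefs in the truth away from zero. The rate then follows from the law of large numbers, by restarting the recursion at a fixed fraction of the current time. The same proof covers Markovian and data-dependent trends, provided the ratio of consecutive exchange times tends to one. This condition is also necessary, unless all agents are equally informative about the hypothesis.
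\end{abstract}

\begin{IEEEkeywords}
social learning, distributed hypothesis testing, partial information sharing, trending topics, learning rate
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} social learning, networked agents try to identify a state of nature from private observations and from the opinions of their neighbors \cite{jadbabaie,nedic,lalitha,book}. The standard rules alternate a local Bayesian update with an averaging step, for which every agent reports its belief about every hypothesis. Communication is often narrower than this. People comparing several products tend to discuss the one that is in the news, and a sensor may have the bandwidth for only one number per round.

Kayaalp, Bordignon, and Sayed \cite{kbs} model this situation with a random \emph{trending} hypothesis. The agents exchange only that entry of their beliefs, and each agent substitutes its own values for the entries it does not receive. The main theorem of \cite{kbs} says that the restriction costs nothing in asymptotic rate: any wrong hypothesis that trends with positive probability is rejected as fast as under full communication.

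The difficulty is that a wrong hypothesis and the true one are averaged at different times. The recursion for their log-belief ratio therefore contains a residual that depends on the whole past. The proof in \cite{kbs} bounds this residual, expands the recursion back to time zero, and analyzes the resulting products of random matrices.

That analysis can be avoided. The residual has zero network average, so the network average of the log-belief ratios is exactly a random walk. Every agent stays close to this walk for a simple reason. The last $\varepsilon i$ steps before time $i$ contain enough exchanges to average out the earlier disagreement, while the inputs arriving during those steps contribute only $O(\varepsilon i)$. \\

\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the rate theorem of \cite{kbs} at full strength (Theorem~\ref{th:rate}). The proof consists of a rewriting of the update, Eq.~\eqref{eq:compact}, and the two short arguments in Appendices~\ref{ap:bound} and~\ref{ap:rate}. It uses no result from \cite{kbs}.
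\item The other two general conclusions of \cite{kbs}, truth learning and the impossibility of mislearning, follow at once (Corollary~\ref{cor:learning} and Theorem~\ref{th:mislearning}).
\item As a by-product, we determine which trend sequences preserve the rate (Theorem~\ref{th:general}). They include irreducible Markov chains, an extension proposed in \cite{kbs}.
\end{itemize}

\section{Related Work}

We first compare our argument with the original one, and then turn to neighboring results. \\

\noindent\textbf{Trending topics}: The model, Theorems~\ref{th:rate} and~\ref{th:mislearning}, and Corollary~\ref{cor:learning} are due to \cite{kbs}, which contains the only earlier proof of Theorem~\ref{th:rate} known to us. We keep two of its ideas: bounding the Perron-weighted log-belief in the truth by a martingale argument, and viewing the log-belief ratios as an intermittent averaging recursion with a bounded residual.

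For the bound, \cite{kbs} averages over the trend and the data to obtain a supermartingale (Appendix~C there), and then transfers the conclusion to the intermediate beliefs (Appendix~F-D). We use a single pathwise identity, Eq.~\eqref{eq:telescope}, in which the trend is never averaged. For the recursion, \cite{kbs} uses a geometric mixing bound, a binomial computation, both Borel--Cantelli lemmas, and two Ces\`aro arguments (Lemmas~2--4 and Appendix~D there). We replace all of these by one triangle inequality, Eq.~\eqref{eq:window}.

This also removes a delicate step. The Ces\`aro arguments pass from limits with a fixed starting time $j$ to averages over all $j\le i$. Such a passage needs some uniformity in $j$, which we do not find established in \cite{kbs}. For instance, the array equal to $c_{j,n}=1$ for $n\le j$ and to zero otherwise vanishes as $n\to\infty$ for each $j$, yet $\frac1i\sum_{j\le i}c_{j,i-j}\to\frac12$. \\

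\noindent\textbf{Partial information sharing}: A shared hypothesis that stays fixed over time is treated in \cite{bordignon,cirillo}. Randomly chosen hypotheses are considered in \cite{rao}, where beliefs are fused by a minimum rule. These works analyze updates different from the one studied here. \\

\noindent\textbf{Sparse communication}: The full-communication rate also survives when each agent listens to one random neighbor \cite{inan}. Entire belief vectors are exchanged in that model, so no residual appears. The work \cite{mitra} lets the intervals between exchanges grow geometrically under a minimum rule, and obtains rate guarantees that weaken with the growth factor. \\

\noindent\textbf{Proof techniques}: Martingale arguments for weighted log-beliefs in the truth appear in \cite{jadbabaie,molavi}, and the likelihood-ratio supermartingale that we use is classical. It is also standard to study a network average first and the disagreement afterwards; see \cite{uribe} for an instance in social learning. \\

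\noindent\textbf{Notation.} Boldface marks random quantities, $i$ indexes time, and $k,\ell$ index agents. Dropping the agent index stacks the agents into a column, so that $\bmu_i(\theta)$ has entries $\bmu_{k,i}(\theta)$. Logarithms, exponentials, and inequalities act entrywise on vectors. The all-ones vector is $\one$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, for which row-stochastic matrices have norm one.

\section{Preliminaries}

\subsection{Problem Setting}

There are $K$ agents and a finite set $\Theta$ of hypotheses, one of which, $\tc$, is true. Agent $k$ has a probability density $L_k(\cdot|\theta)$ for each $\theta\in\Theta$. At time $i\ge1$ it observes $\bxi_{k,i}\sim L_k(\cdot|\tc)$. The vectors $\bxi_i$ are independent and identically distributed (i.i.d.) over time, with arbitrary dependence among the agents. As in \cite{kbs}, all the Kullback--Leibler divergences
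\begin{equation}
d_k(\theta)\triangleq D_{\mathrm{KL}}\big(L_k(\cdot|\tc)\,\|\,L_k(\cdot|\theta)\big)
\end{equation}
are finite. The log-likelihood ratios
\begin{equation}
\bx_{k,i}(\theta)\triangleq\log\frac{L_k(\bxi_{k,i}|\theta)}{L_k(\bxi_{k,i}|\tc)}
\end{equation}
then satisfy
\begin{equation}\label{eq:moments}
\E\,\bx_{k,i}(\theta)=-d_k(\theta),\qquad \E\,e^{\bx_{k,i}(\theta)}\le1.
\end{equation}
They are integrable, since their means are finite and $\max\{x,0\}\le e^x$. \\

\noindent\textbf{Network topology:} Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. The graph of positive weights is strongly connected and has a self-loop, which makes $A=[a_{\ell k}]$ primitive. The Perron--Frobenius theorem \cite[Ch.~8]{horn} provides a probability vector $v$ with positive entries such that
\begin{equation}\label{eq:perron}
Av=v,\qquad \lim_{n\to\infty}(A^\T)^n=\one v^\T.
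\end{equation}

Besides \eqref{eq:perron}, the proof of the main theorem relies on two textbook facts \cite{williams}. The first is the strong law of large numbers for integrable i.i.d.\ variables. The second is that a nonnegative supermartingale converges almost surely to a finite limit, and so has almost surely bounded paths.

\subsection{Full Information Sharing}

The belief $\bmu_{k,i}$ of agent $k$ is a probability vector on $\Theta$. The initial beliefs are either fixed or independent of all other randomness in the model.

\begin{assumption}[\textbf{Initial beliefs}]\label{as:initial}
We have $\bmu_{k,0}(\theta)>0$ for all $k$ and $\theta$.
\end{assumption}

\begin{assumption}[\textbf{Global identifiability}]\label{as:ident}
For every $\theta\ne\tc$, some agent $k$ has $d_k(\theta)>0$.
\end{assumption}

Each round starts with the local Bayesian update
\begin{equation}\label{eq:adapt}
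\bpsi_{k,i}(\theta)=\frac{L_k(\bxi_{k,i}|\theta)\,\bmu_{k,i-1}(\theta)}{\sum_{\theta'}L_k(\bxi_{k,i}|\theta')\,\bmu_{k,i-1}(\theta')}.
\end{equation}
Under full communication, agent $k$ then takes $\bmu_{k,i}(\theta)$ proportional to $\prod_\ell\bpsi_{\ell,i}(\theta)^{a_{\ell k}}$. This rule rejects each $\theta\ne\tc$ at the exponential rate \cite{nedic,lalitha}
\begin{equation}\label{eq:d}
d(\theta)\triangleq\sum_{k=1}^K v_k\,d_k(\theta),
\end{equation}
which is positive under Assumption~\ref{as:ident}. We quote this result only for comparison.

\section{Social Learning under Trending Topics}

In the algorithm of \cite{kbs}, only the entries $\bpsi_{\ell,i}(\btau_i)$ are transmitted after step \eqref{eq:adapt}. The trends $\btau_i\in\Theta$ are i.i.d.\ and independent of the observations, with $\mathbb{P}(\btau_i=\theta)=\pi_\theta$. Agent $k$ estimates the belief of a neighbor $\ell$ by
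\begin{equation}\label{eq:bootstrap}
\widehat{\bpsi}^{(k)}_{\ell,i}(\theta)\propto
\begin{cases}
\bpsi_{\ell,i}(\theta),&\theta=\btau_i,\\
\bpsi_{k,i}(\theta),&\theta\ne\btau_i,
\end{cases}
\end{equation}
and combines these estimates as
\begin{equation}\label{eq:combine}
\bmu_{k,i}(\theta)\propto\prod_\ell\big(\widehat{\bpsi}^{(k)}_{\ell,i}(\theta)\big)^{a_{\ell k}}.
\end{equation}
Here $\propto$ indicates normalization over $\theta$. By Assumption~\ref{as:initial} and the finiteness of $\bx_{k,i}(\theta)$, all beliefs are almost surely positive at all times.

The normalizing constants in \eqref{eq:bootstrap} do not depend on $\theta$, so they cancel in \eqref{eq:combine}. In effect, the agents average the trending entry geometrically, leave the other entries alone, and normalize once. In vector form,
\begin{equation}\label{eq:compact}
\log\bmu_i(\theta)=\bB_i(\theta)\log\bpsi_i(\theta)-\log\bZ_i,
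\end{equation}
where
\begin{align}
\bB_i(\theta)&\triangleq
\begin{cases}
A^\T,&\theta=\btau_i,\\
I,&\theta\ne\btau_i,
\end{cases}\\
\bZ_i&\triangleq\sum_{\theta\in\Theta}\exp\big(\bB_i(\theta)\log\bpsi_i(\theta)\big).\label{eq:Z}
\end{align}
Whatever the trend, $\bB_i(\theta)$ is row-stochastic and
\begin{equation}\label{eq:B}
v^\T\bB_i(\theta)=v^\T,\qquad\|\bB_i(\theta)\|=1.
\end{equation}

\section{Main Results}

\subsection{Truth Learning}

The only auxiliary statement we need is that the intermediate beliefs in the truth stay away from zero.

\begin{lemma}[\textbf{Bounded log-beliefs in the truth}]\label{lem:bound}
Under Assumption~\ref{as:initial}, almost surely
\begin{equation}
\bC\triangleq\sup_{i\ge1}\|\log\bpsi_i(\tc)\|<\infty.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:bound}.
\end{proof}

This bound makes the residual in the log-belief recursion bounded, and leads to the main theorem.

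\begin{theorem}[\textbf{Asymptotic learning rate} {\cite[Theorem~1]{kbs}}]\label{th:rate}
Let Assumption~\ref{as:initial} hold, and let $\theta\ne\tc$ have $\pi_\theta>0$. Then every agent $k$ satisfies
\begin{equation}\label{eq:rate}
\frac1i\log\frac{\bmu_{k,i}(\theta)}{\bmu_{k,i}(\tc)}\asc-d(\theta).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:rate}.
\end{proof}

Nothing is required of the probabilities of the other hypotheses, including $\pi_{\tc}$. Since $\bmu_{k,i}(\tc)\le1$, the belief $\bmu_{k,i}(\theta)$ vanishes exponentially whenever $d(\theta)>0$. Applying this to each wrong hypothesis gives the following.

\begin{corollary}[\textbf{Truth learning} {\cite[Corollary~1]{kbs}}]\label{cor:learning}
If Assumptions~\ref{as:initial} and~\ref{as:ident} hold and $\pi_\theta>0$ for every $\theta\ne\tc$, then $\bmu_{k,i}(\tc)\asc1$ for all $k$.
\end{corollary}

\subsection{Impossibility of Mislearning}

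Lemma~\ref{lem:bound} holds for every distribution of the trends. The same is therefore true of its next consequence.

\begin{theorem}[\textbf{No mislearning} {\cite[Theorem~2]{kbs}}]\label{th:mislearning}
Under Assumption~\ref{as:initial}, almost surely $\inf_i\bmu_{k,i}(\tc)>0$ for all $k$. In particular, the beliefs in wrong hypotheses stay bounded away from one.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:mislearning}.
\end{proof}

\subsection{General Trends}

The proof of Theorem~\ref{th:rate} uses very little about the trends. Let $\mathcal{F}_i$ be the $\sigma$-field generated by the initial beliefs and by the observations and trends up to time $i$. Call the trends \emph{non-anticipating} if $\bxi_i$ is independent of $\mathcal{F}_{i-1}$ for every $i$. Such trends may depend on all observations made so far. For a fixed $\theta\ne\tc$, let $\bm{t}_1<\bm{t}_2<\cdots$ be the times at which $\theta$ is exchanged. Let $\mathcal{E}_\theta$ be the event that there are infinitely many such times and that $\bm{t}_{n+1}/\bm{t}_n\to1$.

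\begin{theorem}[\textbf{Trends that preserve the rate}]\label{th:general}
Let Assumption~\ref{as:initial} hold, and let the trends be non-anticipating.
\begin{enumerate}
\item[(i)] Almost surely on $\mathcal{E}_\theta$, the limit \eqref{eq:rate} holds for all agents.
\item[(ii)] If $d_1(\theta),\dots,d_K(\theta)$ are not all equal, then almost surely outside $\mathcal{E}_\theta$, the limit \eqref{eq:rate} fails for some agent.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:general}.
\end{proof}

For example, suppose the trends form an irreducible Markov chain on $\Theta$, independent of the observations. The return times to $\theta$ are i.i.d.\ with finite mean, so $\bm{t}_n/n$ has a positive finite limit and part (i) applies. A positive frequency of exchange is not needed: the schedule $t_n=n^2$ also achieves the full rate. In the setting of part (ii), the schedule $t_n=2^n$ does not.

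\section{Conclusion}

The learning rate under communication trends rests on two facts. Communication cannot decrease the weighted log-belief in the truth, and it preserves the weighted average of the log-belief ratios. A window proportional to the elapsed time then transfers the law of large numbers from that average to each agent.

Both facts use $v^\T\bB_i(\theta)=v^\T$, which holds because all agents follow the same trend. Our argument does not cover the variant, raised in \cite{kbs}, in which each agent picks its own hypothesis to transmit.

\appendices

\section{Proof of Lemma~\ref{lem:bound}}\label{ap:bound}

The inequality of arithmetic and geometric means gives $\bZ_i\le\sum_\theta\bB_i(\theta)\bpsi_i(\theta)$. By \eqref{eq:B} and $\log z\le z-1$, it follows that
\begin{equation}\label{eq:Zbound}
v^\T\log\bZ_i\le v^\T\bZ_i-1\le\sum_\theta v^\T\bpsi_i(\theta)-1=0.
\end{equation}
Put $\bm{r}_{k,i}\triangleq\sum_\theta\bmu_{k,i-1}(\theta)e^{\bx_{k,i}(\theta)}$. At $\theta=\tc$, the steps \eqref{eq:adapt} and \eqref{eq:compact} yield
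\begin{align}
\log\bpsi_i(\tc)&=\log\bmu_{i-1}(\tc)-\log\bm{r}_i,\\
v^\T\log\bmu_i(\tc)&=v^\T\log\bpsi_i(\tc)-v^\T\log\bZ_i.\label{eq:gain}
\end{align}
With $\bm{M}_{k,i}\triangleq\prod_{j=1}^i\bm{r}_{k,j}$, these relations telescope to
\begin{multline}\label{eq:telescope}
-v^\T\log\bpsi_i(\tc)-\sum_{j=1}^{i-1}v^\T\log\bZ_j\\
=-v^\T\log\bmu_0(\tc)+v^\T\log\bm{M}_i.
\end{multline}
The observation $\bxi_i$ is independent of the past $\mathcal{F}_{i-1}$, so \eqref{eq:moments} gives $\E[\bm{r}_{k,i}\,|\,\mathcal{F}_{i-1}]\le1$. Each $\bm{M}_{k,i}$ is therefore a nonnegative supermartingale, and the right side of \eqref{eq:telescope} is almost surely bounded above. The left side is the sum of the nonnegative terms $-v_k\log\bpsi_{k,i}(\tc)$ and $-v^\T\log\bZ_j$. Each term is thus bounded uniformly in $i$, and the lemma follows because every $v_k$ is positive.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:rate}}\label{ap:rate}

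Write $\bx_i=\bx_i(\theta)$, $d=d(\theta)$, and
\begin{equation}
\blam_i\triangleq\log\bmu_i(\theta)-\log\bmu_i(\tc).
\end{equation}
By \eqref{eq:adapt}, we have $\log\bpsi_i(\theta)=\log\bpsi_i(\tc)+\blam_{i-1}+\bx_i$. Evaluating \eqref{eq:compact} at $\theta$ and at $\tc$ and subtracting, we obtain
\begin{align}
\blam_i&=\bB_i(\theta)\blam_{i-1}+\bm{e}_i,\label{eq:recursion}\\
\bm{e}_i&\triangleq\bB_i(\theta)\bx_i+\big(\bB_i(\theta)-\bB_i(\tc)\big)\log\bpsi_i(\tc).\notag
\end{align}
From \eqref{eq:B} and Lemma~\ref{lem:bound},
\begin{equation}
v^\T\blam_i=v^\T\blam_{i-1}+v^\T\bx_i,\qquad\|\bm{e}_i\|\le\|\bx_i\|+2\bC.
\end{equation}
Let $\bW_i\triangleq\sum_{j\le i}(\|\bx_j\|+2\bC)$, and let $\bN_i$ count the times $j\le i$ with $\btau_j=\theta$. By the strong law, almost surely
\begin{equation}\label{eq:slln}
\frac{v^\T\blam_i}{i}\to-d,\qquad\frac{\bW_i}{i}\to\bm{c},\qquad\frac{\bN_i}{i}\to\pi_\theta,
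\end{equation}
where $\bm{c}\triangleq\E\|\bx_1\|+2\bC<\infty$. Fix a sample path with these properties. The rest of the proof is deterministic.

Take $\alpha\in(0,1)$ and $m=\lfloor\alpha i\rfloor$. Since $\pi_\theta>0$,
\begin{equation}\label{eq:count}
\bN_i-\bN_m\to\infty\quad\text{as }i\to\infty.
\end{equation}
Run \eqref{eq:recursion} from time $m$ to time $i$. Exactly $\bN_i-\bN_m$ of the matrices equal $A^\T$, the others equal $I$, and all have norm one. The triangle inequality gives
\begin{equation}\label{eq:window}
\big\|\blam_i-(A^\T)^{\bN_i-\bN_m}\blam_m\big\|\le\bW_i-\bW_m.
\end{equation}
Also, $\|\blam_m\|\le\|\blam_0\|+\bW_m=O(i)$. Hence, by \eqref{eq:perron}, \eqref{eq:count}, and \eqref{eq:slln},
\begin{equation}
\frac1i(A^\T)^{\bN_i-\bN_m}\blam_m=\frac{v^\T\blam_m}{i}\,\one+o(1)\to-\alpha d\,\one.
\end{equation}
Dividing \eqref{eq:window} by $i$ now shows that
\begin{equation}
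\limsup_{i\to\infty}\Big\|\frac{\blam_i}{i}+d\,\one\Big\|\le(1-\alpha)(\bm{c}+d).
\end{equation}
Letting $\alpha\uparrow1$ proves \eqref{eq:rate}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:mislearning}}\label{ap:mislearning}

Log-beliefs are nonpositive, so \eqref{eq:gain} and \eqref{eq:Zbound} give, for $i\ge1$,
\begin{equation*}
v_k\log\bmu_{k,i}(\tc)\ge v^\T\log\bmu_i(\tc)\ge v^\T\log\bpsi_i(\tc)\ge-\bC.
\end{equation*}
The claim follows from Lemma~\ref{lem:bound} and Assumption~\ref{as:initial}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:general}}\label{ap:general}

Appendix~\ref{ap:bound} applies unchanged to non-anticipating trends. In Appendix~\ref{ap:rate}, the law of the trends serves only to establish \eqref{eq:count}. Fix a sample path on which \eqref{eq:telescope} is bounded and the strong law holds for $\bx_i$ and $\|\bx_i\|$.

\emph{Part (i).} Fix $\alpha\in(0,1)$ and an integer $p\ge1$, and put $n=\bN_i$. On $\mathcal{E}_\theta$ we have $\bm{t}_{n-p}/\bm{t}_{n+1}\to1$. For large $i$, therefore, $\bm{t}_{n-p}>\alpha\bm{t}_{n+1}>\alpha i$, and so $\bN_i-\bN_{\lfloor\alpha i\rfloor}>p$. This proves \eqref{eq:count}, and with it \eqref{eq:rate}.

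\emph{Part (ii).} We first show that
\begin{equation}\label{eq:vanish}
\big(I-\bB_j(\tc)\big)\log\bpsi_j(\tc)\to0.
\end{equation}
By \eqref{eq:telescope}, the nonnegative terms $-v^\T\log\bZ_j$ are summable. By \eqref{eq:Zbound},
\begin{equation}
\sum_k v_k\big(\bZ_{k,j}-1-\log\bZ_{k,j}\big)\le-v^\T\log\bZ_j\to0.
\end{equation}
The summands on the left are nonnegative, which forces $\bZ_j\to\one$. If $\btau_j\ne\tc$, the vector in \eqref{eq:vanish} is zero. If $\btau_j=\tc$, then \eqref{eq:Z} reads
\begin{equation}
\bZ_j-\one=\exp\big(A^\T\log\bpsi_j(\tc)\big)-\bpsi_j(\tc).
\end{equation}
Both vectors on the right have entries in $[e^{-\bC},1]$, where the logarithm is $e^{\bC}$-Lipschitz. The vector in \eqref{eq:vanish} thus has norm at most $e^{\bC}\|\bZ_j-\one\|$, which tends to zero.

Outside $\mathcal{E}_\theta$, there is an $\alpha\in(0,1)$ such that, for infinitely many $i$, the interval $(m,i]$ with $m=\lfloor\alpha i\rfloor$ contains no exchange of $\theta$. This is clear if there are finitely many exchanges. Otherwise $\bm{t}_{n+1}\ge\beta\bm{t}_n$ infinitely often for some $\beta>1$, and we take $\alpha\in(1/\beta,1)$ and $i=\bm{t}_{n+1}-1$ for large such $n$.

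On these intervals $\bB_j(\theta)=I$, so \eqref{eq:recursion} and \eqref{eq:vanish} give
\begin{equation}
\blam_i-\blam_m=\sum_{j=m+1}^i\bx_j+o(i).
\end{equation}
By the strong law, the $k$th entry of $(\blam_i-\blam_m)/(i-m)$ tends to $-d_k(\theta)$ along these $i$. If \eqref{eq:rate} held for agent $k$, the same entry would tend to $-d(\theta)$. Hence \eqref{eq:rate} fails for every agent with $d_k(\theta)\ne d(\theta)$, and at least one such agent exists.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{jadbabaie}
A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games and Economic Behavior}, vol.~76, no.~1, pp.~210--225, 2012.

\bibitem{nedic}
A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~11, pp.~5538--5553, 2017.

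\bibitem{lalitha}
A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Information Theory}, vol.~64, no.~9, pp.~6161--6179, 2018.

\bibitem{book}
V.~Matta, V.~Bordignon, and A.~H. Sayed, \emph{Social Learning: Opinion Formation and Decision-Making over Graphs}. Now Publishers, 2025.

\bibitem{kbs}
M.~Kayaalp, V.~Bordignon, and A.~H. Sayed, ``Social opinion formation and decision making under communication trends,'' \emph{IEEE Trans. Signal Processing}, vol.~72, pp.~506--520, 2024. Numbering refers to arXiv:2203.02466.

\bibitem{bordignon}
V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Partial information sharing over social learning networks,'' \emph{IEEE Trans. Information Theory}, vol.~69, no.~3, pp.~2033--2058, 2023.

\bibitem{cirillo}
M.~Cirillo, V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Memory-aware social learning under partial information sharing,'' \emph{IEEE Trans. Signal Processing}, vol.~71, pp.~2833--2848, 2023.

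\bibitem{rao}
P.~R. Rao and P.~Vyavahare, ``Distributed learning with partial information sharing,'' arXiv:2411.11411, 2024.

\bibitem{inan}
Y.~\.{I}nan, M.~Kayaalp, E.~Telatar, and A.~H. Sayed, ``Social learning under randomized collaborations,'' in \emph{Proc. IEEE ISIT}, 2022, pp.~115--120.

\bibitem{mitra}
A.~Mitra, J.~A. Richards, and S.~Sundaram, ``A communication-efficient algorithm for exponentially fast non-Bayesian learning in networks,'' arXiv:1909.01505, 2019.

\bibitem{molavi}
P.~Molavi, A.~Tahbaz-Salehi, and A.~Jadbabaie, ``A theory of non-Bayesian social learning,'' \emph{Econometrica}, vol.~86, no.~2, pp.~445--490, 2018.

\bibitem{uribe}
C.~A. Uribe and A.~Jadbabaie, ``On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs,'' arXiv:1812.09819, 2018.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2012.

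\bibitem{williams}
D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
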